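\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}

\title{Limits of Bias Correction for Imbalanced Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic minority samples can bias a fitted classifier, and Lyu, Ma, Zhang and Zhang (2025) proposed to estimate this bias from the majority class. Any remaining bias matters most in their multi-task model, where sampling noise averages out over $K$ logistic tasks whose coefficients share an $r$-dimensional subspace. We determine how accurately this subspace can be learned from $n_1$ minority samples per task when the covariates are binary. The minimax error has order $(Kn_1)^{-1/2}$ while $\log K$ is at most a small multiple of $n_1$. It then slows to $\exp\{-n_1^{1-2^{-r}}(\log K)^{2^{-r}}\}$ and finally stops at the floor $\exp\{-n_1^{1+1/(2^r-1)}\}$, both up to logarithmic factors in the exponent. The lower bound holds for every generator and every correction, even when the majority distribution is known. The upper bound uses only $n_1$ majority samples per task. We also show that correcting each task separately and then extracting singular vectors cannot reach the floor, already for two covariates and rank one.
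\end{abstract}

\section{Introduction}\label{sec:intro}

Rare outcomes are often studied in many related populations at once. A genetic study, for instance, may cover many regions, each with abundant controls and a handful of cases. Two tools are commonly combined in this situation. Synthetic oversampling, such as SMOTE \citep{chawla2002}, rebalances each population, and multi-task learning pools the populations through a shared low-dimensional representation.

Synthetic samples do not follow the minority distribution exactly. The resulting loss of accuracy has been quantified by \citet{ahmad2025}, \citet{xia2026} and \citet{ma2026}. \citet{lyu2025} propose to remove it by running the generator on part of the majority class, measuring the loss discrepancy on the rest, and transferring that measurement to the minority class. Their excess-risk bound for one task contains a sampling term of order $n_1^{-1/2}$, which hides any smaller bias. In their Section~A they apply the correction to $K$ logistic tasks and estimate the shared subspace from the corrected coefficients, without giving an error bound. There the noise averages out as $K$ grows and the bias does not. This makes their multi-task model the natural place to test how much a correction can achieve.

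Existing theory for shared subspaces suggests that a few observations per task are enough. \citet{tripuraneni2021} and \citet{niu2024} give rates for linear regression with very small tasks, and the latter extend their upper bound to logistic regression with Gaussian covariates. \citet{cai2026} obtain sharp rates in a framework that aggregates taskwise estimators, and name non-Gaussian designs among the remaining challenges. For noiseless halfspaces, \citet{aliakbarpour2024} show that $r+2$ samples per task suffice under any covariate distribution. These results do not cover small tasks with logistic noise and discrete covariates.

The task coefficients are incidental parameters in the sense of \citet{neyman1948}. In panel models, their bias can be reduced by analytical or jackknife corrections \citep{hahn2004}, removed by exact moment conditions when these exist \citep{bonhomme2012}, or reduced by approximate moment conditions \citep{dhaene2023}. For average effects, identified sets can shrink exponentially in the panel length \citep{chernozhukov2013}, and so can the bias of suitable estimators \citep{beyhum2026}. We ask for the best accuracy that any correction can deliver in the model of \citet{lyu2025}, as a function of both $K$ and $n_1$.

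The paper makes three contributions.

{\bf A lower bound for every generator and every correction.} For binary covariates, we construct subspaces that cannot be estimated consistently from a bounded number of minority samples per task, however many tasks and majority samples are available.

{\bf The minimax exponents at every rank.} We give an estimator that matches the lower bound for all $K$ and $n_1$, up to logarithmic factors in the exponent. The exponents depend on the rank through $2^r$. With unlimited tasks, the error is $\exp\{-n_1^{\gamma+o(1)}\}$ with $\gamma=2,\ 4/3,\ 8/7,\dots$ for $r=1,2,3,\dots$. To our knowledge, these rates are new.

{\bf A limit specific to taskwise correction.} For two covariates and rank one, fitting each task separately and taking the leading singular vector leaves a bias of at least $e^{-Cn_1}$. The optimal error there is $\exp\{-n_1^{2+o(1)}\}$.

\section{Methodology}\label{sec:method}

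Consider $K$ classification tasks with covariates $X\in\{0,1\}^d$ and minority label $Y=1$. With $\sigma(t)=1/(1+e^{-t})$, task $k$ follows
\begin{equation}\label{eq:model}
\mathbb P(Y=1\mid X=x)=\sigma(a_k+\beta_k\cdot x),\qquad \beta_k\in U,
\end{equation}
where $U\subset\R^d$ is an unknown subspace of known dimension $1\le r<d$. This is the model of \citet[Section~A]{lyu2025} with a constant covariate, whose free coefficient $a_k$ sets the degree of imbalance. As in their Theorem~3.1, we condition on the labels. Task $k$ then supplies $n_0$ draws from a majority law $\mathcal P_{k0}$ and $n_1\le n_0$ draws from the minority law
\begin{equation}\label{eq:tilt}
\mathcal P_{k1}(x)=\frac{e^{\beta_k\cdot x}\,\mathcal P_{k0}(x)}{Z_k(\beta_k)},
\qquad Z_k(\beta)=\sum_x e^{\beta\cdot x}\,\mathcal P_{k0}(x).
\end{equation}
All draws are independent. For $r$-dimensional subspaces with orthogonal projections $\Pi_U$ and $\Pi_V$, we write $\dist(V,U)=\|\Pi_V-\Pi_U\|_{\rm op}$. This is the largest Euclidean distance $\dist(\beta,V)$ over unit vectors $\beta\in U$.

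For an integer vector $s$, let $|s|$ be its maximum norm, and let $e_j$ be the $j$th unit vector. An \emph{exponential polynomial of degree $L$} is a function $\beta\mapsto\sum_{|s|\le L}c_se^{s\cdot\beta}$. Its \emph{coefficient norm} is $\sum_s|c_s|$.

\subsection{Taskwise Bias Correction}\label{sec:taskwise}

\citet{lyu2025} compute $\widehat\beta_k$ by minimizing a bias-corrected loss built from the real and synthetic samples of task $k$. They estimate $U$ by the leading eigenspace of $K^{-1}\sum_k\widehat\beta_k\widehat\beta_k^\top$. We call any estimator of this form \emph{taskwise}, whatever randomized rule maps the data of one task to $\widehat\beta_k$.

Synthetic samples are functions of the observed data and of independent randomness. A lower bound for all randomized estimators therefore covers every such generator, every synthetic sample size and every correction, whether taskwise or not.

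\subsection{Bias Correction Across Tasks}\label{sec:estimators}

Two estimators give our upper bound. The first is meant for moderate $K$. By \eqref{eq:tilt}, $\beta_{kj}$ is the log odds ratio between the cells $e_j$ and $0$. Take $\lfloor n_1/2\rfloor$ observations from each class of task $k$, and let $N_{ky}(x)$ count those in class $y$ that equal $x$. With $\mathcal H(n)=\sum_{i=1}^n1/i$, set
\begin{equation}\label{eq:harmonic}
\widetilde\beta_{kj}=\mathcal H(N_{k1}(e_j))-\mathcal H(N_{k1}(0))-\mathcal H(N_{k0}(e_j))+\mathcal H(N_{k0}(0)).
\end{equation}
Compute an independent copy $\widetilde\beta_k'$ from unused observations. Let $\widetilde U$ be the leading $r$-dimensional eigenspace of
\[
\widetilde S=\frac1{2K}\sum_{k=1}^K\bigl(\widetilde\beta_k\widetilde\beta_k'^\top+\widetilde\beta_k'\widetilde\beta_k^\top\bigr).
\]
Replacing logarithms of counts by harmonic numbers is familiar from entropy estimation \citep{grassberger2003}. The use of two copies follows \citet{niu2024}.

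The second estimator is meant for large $K$ and does not estimate the $\beta_k$. It uses approximate moment conditions in the spirit of \citet{dhaene2023}. Each candidate subspace $V$ receives an exponential polynomial $Q_V$ that is small on $V$ and large away from $V$. A weighted average of the values $Q_V(\beta_k)$ can be estimated without bias, and Algorithm~\ref{alg} minimizes that estimate. The representation of $V$ in Step~3 always exists: choose $I$ to maximize the absolute $r\times r$ minor of a basis of $V$, and apply Cramer's rule.

\begin{algorithm}[htbp]
\caption{Bias Correction Across Tasks}\label{alg}
\begin{algorithmic}[1]
\item[\textbf{Input:}] The data of all $K$ tasks and an integer $\tau\ge2$.
\STATE Set $m=\lfloor n_1/\{4d(r+4)\}\rfloor$ and $L=2(r+4)m$. In each task, form $2Ld$ disjoint (minority, majority) pairs and assign $2L$ of them to each coordinate.
\STATE For $s\in\Z^d$ with $|s|\le L$, let $A_{k,s}$ be the indicator of the following event in task $k$: for every $j$, the first $L+s_j$ pairs assigned to $j$ equal $(e_j,0)$ and the other $L-s_j$ equal $(0,e_j)$.
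\STATE Write each $r$-dimensional subspace as $V=\{\beta:\beta_j=\lambda^{(j)}\cdot\beta_I\text{ for }j\notin I\}$, where $I$ is a set of $r$ coordinates and $\lambda^{(j)}\in[-1,1]^r$. With $F_\lambda$ from Proposition~\ref{prop:upper}, expand
\[
Q_V(\beta)=\sum_{j\notin I}|F_{\lambda^{(j)}}(\beta_I,\beta_j)|^2=\sum_{|s|\le L}c_s(V)e^{s\cdot\beta},\qquad\beta\in\R^d.
\]
\STATE Set $\widehat Q(V)=K^{-1}\sum_k\sum_sc_s(V)A_{k,s}$.
\item[\textbf{Output:}] Any $\widehat U$ with $\widehat Q(\widehat U)\le\inf_V\widehat Q(V)+1$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}\label{sec:theory}

We state two assumptions and then two propositions, which bound from both sides how sharply an exponential polynomial can single out a hyperplane. The minimax theorem follows from them. We end with its consequence for balanced risk and with the limit for taskwise estimators. All proofs are in Appendix~\ref{sec:proofs}.

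\begin{assumption}[Overlap]\label{as:overlap}
For a constant $p_*\in(0,2^{-d}]$, we have $\mathcal P_{k0}(x)\ge p_*$ for all $k$ and all $x\in\{0,1\}^d$.
\end{assumption}

The majority laws may be unknown and may differ between tasks. The next condition is the usual requirement that the tasks cover every direction of $U$.

\begin{assumption}[Bounded and diverse tasks]\label{as:diverse}
Every $\beta_k\in U$ satisfies $\|\beta_k\|_2\le1$. The $r$th largest eigenvalue of $S=K^{-1}\sum_k\beta_k\beta_k^\top$ is at least a constant $\kappa\in(0,1/(32r^2)]$.
\end{assumption}

The minimax error is
\[
\mathcal R(K,n_1,n_0)=\inf_{\widehat U}\ \sup\ \E\,\dist(\widehat U,U).
\]
The infimum is over all randomized estimators, and the supremum is over all $U$, $(\beta_k)$ and $(\mathcal P_{k0})$ satisfying both assumptions. Throughout, $c$ and $C$ denote positive constants that depend only on $(d,r,p_*,\kappa)$ and may change between occurrences.

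A toy example shows why the covariate distribution matters. If the majority law were $\mathcal N(0,I_d)$, a minority observation would have second moment $I_d+\beta_k\beta_k^\top$. Principal components would then attain error $O(K^{-1/2})$ with $n_1=1$. Now let the majority law be uniform on $\{0,1\}^2$, again with $n_1=1$. If $\beta_k=\pm e_1$ with independent fair signs, the minority observations are independent and uniform. The same holds if $\beta_k=\pm e_2$, so two orthogonal lines cannot be distinguished.

For general $n_1$, \eqref{eq:tilt} shows that the mean of any statistic of task $k$ is $Z_k(\beta_k)^{-n_1}$ times an exponential polynomial of degree $n_1$ in $\beta_k$. Thus $n_1$ limits the degree that an estimator can use, and $K$ limits the coefficient norm. The first proposition says what can be achieved within these limits.

\begin{proposition}\label{prop:upper}
There is a constant $C_1$ with the following property. Let $\tau\ge2$ and $m\ge C_1\tau^{2^r-1}\log\tau$ be integers, and let $\delta=4^{-m\tau}$. For every $\lambda\in[-1,1]^r$ there is an exponential polynomial $F_\lambda(t,u)$, with complex coefficients, degree $(r+4)m$ and coefficient norm at most $\exp(Cm\tau^{2^r})$, such that for $(t,u)\in[-1,1]^r\times[-1,1]$ and $y=u-\lambda\cdot t$,
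\[
|F_\lambda(t,u)|\le e^{Cm}\ \text{ if }y=0,
\qquad
|F_\lambda(t,u)|\ge e^{-Cm}\,|y|/\delta\ \text{ if }|y|\ge\delta.
\]
\end{proposition}

The second proposition gives a hyperplane on which the powers $2^r-1$ and $2^r$ cannot be lowered. Its slopes lie at $r$ widely separated scales. Let
\[
J=\tfrac12e_1+\bigl[-\tfrac1{4r},\tfrac1{4r}\bigr]^r.
\]

\begin{proposition}\label{prop:lower}
Let $C_2$ be a sufficiently large constant. Let $\tau\ge2$ and $m\ge1$ be integers with $h_0:=\tau^{2^r-1}\le3^{2^r}m$, and set
\[
\epsilon=\tau^{-C_2m\tau},\qquad\lambda=(\epsilon^2,\epsilon^4,\dots,\epsilon^{2r}),\qquad\delta=\epsilon^{2r+2}.
\]
Let $F(t,u)$ be a polynomial of degree at most $m$ in each of $e^{t_1},\dots,e^{t_r},e^u$. Let $M$ be the maximum of $|F(t,u)|$ over $t\in J$ and complex $|u|\le1$. Then, for all $t\in J$ and $|y|\le\delta$,
\[
|F(t,\lambda\cdot t+y)-F(t,\lambda\cdot t)|\le\max_{t'\in J}|F(t',\lambda\cdot t')|+2\epsilon^{2h_0}M\,\mathbf 1\{h_0<m\}.
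\]
\end{proposition}

Together the two propositions determine the minimax error. Define
\begin{equation}\label{eq:rho}
\rho=\max\Bigl[1,\ \min\Bigl\{\Bigl(\frac{\log K}{n_1}\Bigr)^{1/2^r},\ n_1^{1/(2^r-1)}\Bigr\}\Bigr].
\end{equation}

\begin{theorem}\label{thm:main}
For all $K\ge r$ and $n_0\ge n_1\ge1$,
\[
\frac{c}{\sqrt{Kn_1}}+\exp\{-Cn_1\rho\log(e\rho)\}
\ \le\ \mathcal R(K,n_1,n_0)\ \le\
\frac{C}{\sqrt{Kn_1}}+C\exp\Bigl\{-\frac{c\,n_1\rho}{\log(e\rho)}\Bigr\}.
\]
The lower bound remains true if all tasks share any given, known majority law satisfying Assumption~\ref{as:overlap}.
\end{theorem}

Neither bound depends on $n_0$, so majority samples beyond the first $n_1$ in each task cannot improve the exponents. The theorem has three regimes.
\begin{enumerate}
\item[(i)] If $\log K\le cn_1$, then $\mathcal R\asymp(Kn_1)^{-1/2}$. The estimator $\widetilde U$ attains this rate without synthetic data. If instead $\log K/n_1\to\infty$, then $\mathcal R\ge K^{-o(1)}$.
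\item[(ii)] If $n_1\le\log K\le n_1^{2+1/(2^r-1)}$, then $\log(1/\mathcal R)$ has order $n_1^{1-2^{-r}}(\log K)^{2^{-r}}$, up to a factor $\log(e\rho)$, for large $n_1$.
\item[(iii)] For all larger $K$, the error stays at the floor $\exp\{-n_1^{1+1/(2^r-1)+o(1)}\}$. In particular, for every fixed $n_1$ it is bounded away from zero uniformly in $K$ and $n_0$.
\end{enumerate}

A heuristic count of parameters predicts a different floor. An exponential polynomial in $r+1$ variables has about $n_1^{r+1}$ coefficients, and vanishing to order $N$ at a point of a hyperplane, along that hyperplane, imposes about $N^r$ conditions. This suggests the exponent $1+1/r$. Theorem~\ref{thm:main} shows that this prediction is too optimistic for every $r\ge2$.

The lower bound carries over to the balanced risk studied by \citet{lyu2025}. For a new task with class laws $\mathcal P_0$ and $\mathcal P_1$, let
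\[
L^*(f)=-\tfrac12\E_{\mathcal P_1}\log f(X)-\tfrac12\E_{\mathcal P_0}\log\{1-f(X)\},
\]
with minimizer $f^*$. Their procedure fits the new task within the class $\mathcal F_{\widehat U}=\{x\mapsto\sigma(a+v\cdot x):a\in\R,\ v\in\widehat U\}$.

\begin{corollary}\label{cor:risk}
For every estimator $\widehat U$, there are $K$ tasks satisfying Assumptions~\ref{as:overlap} and~\ref{as:diverse}, and a new task with uniform majority law and unit coefficient vector in $U$, such that
\[
\E\inf_{f\in\mathcal F_{\widehat U}}\{L^*(f)-L^*(f^*)\}\ \ge\ \frac{c}{Kn_1}+\exp\{-Cn_1\rho\log(e\rho)\}.
\]
\end{corollary}

Finally, consider the taskwise estimators of Section~\ref{sec:taskwise}. If all tasks have the same coefficient $\beta$ and the same majority law, then $K^{-1}\sum_k\widehat\beta_k\widehat\beta_k^\top$ converges to $\Sigma(\beta)=\E_\beta\widehat\beta\widehat\beta^\top$ as $K\to\infty$.

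\begin{proposition}\label{prop:taskwise}
Let $d=2$ and $r=1$, and fix any majority law and any $n_0$. For every taskwise rule with finite second moments, there is a $\beta$ with $1/2\le\|\beta\|_2\le1$ such that a leading eigenvector of $\Sigma(\beta)$ spans a line at distance at least $e^{-Cn_1}$ from the line spanned by $\beta$.
\end{proposition}

The floor in this case is $\exp\{-n_1^{2+o(1)}\}$. No choice of generator or corrected loss reaches it unless the aggregation step is also changed.

\section{Discussion}

We have bounded from both sides the accuracy that bias correction can reach in imbalanced multi-task logistic regression with binary covariates. Order $\log K$ minority samples per task are necessary and sufficient for the parametric rate. With fewer, the best error follows the rank-dependent exponents of Theorem~\ref{thm:main}, and neither synthetic samples nor further majority samples improve those exponents.

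The results have three limitations. (i) Outside the parametric regime, the two bounds differ by a factor of order $\log^2(e\rho)$ in the exponent. We have not closed this gap. (ii) The dimension and rank are fixed, and the constants are not optimized. Algorithm~\ref{alg} serves to prove attainability and is not proposed for practical use. (iii) The bounds concern the worst case. The hard subspaces lie very close to a coordinate subspace, and typical subspaces may be easier. The rate at a typical subspace, and the transition from discrete to smooth covariates, remain to be determined.

\appendix

\section{Proofs of Main Results}\label{sec:proofs}

We write $\ii=\sqrt{-1}$ and $B(R)=[-R,R]^r$. For real $x$, $\langle x\rangle$ is the distance from $x$ to the nearest integer. In Sections~\ref{sec:pf-upper} and~\ref{sec:pf-lower}, constants depend only on $r$.

\subsection{Proof of Proposition~\ref{prop:upper}}\label{sec:pf-upper}

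We obtain $F_\lambda$ by summing a product $\phi(t)\psi(u-\lambda\cdot t)$ over the translates $t+2\pi\ii l$, $l\in\Z^r$. The zeros of $\psi$ control the near translates, and the decay of $\phi$ controls the far ones. The difficulty is that the numbers $\lambda\cdot l$ may cluster modulo one at several scales. Lemma~\ref{lem:scales} describes the clusters, and Lemma~\ref{lem:zeros} decides how many zeros each cluster receives.

\begin{lemma}[Scales]\label{lem:scales}
Let $\lambda\in[-1,1]^r$ and let $H\ge2$ be an integer. There are subgroups $\{0\}=\Gamma_0\subseteq\Gamma_1\subseteq\dots\subseteq\Gamma_{r+1}=\Z^r$ and numbers $0=\epsilon_0\le\epsilon_1\le\dots\le\epsilon_{r+1}\le1$ such that
\[
\epsilon(v)\le\langle\lambda\cdot v\rangle\le H^C\epsilon(v)\qquad\text{for all }v\in\Z^r\cap B(H),
\]
where $\epsilon(v)=\epsilon_j$ for the least $j$ with $v\in\Gamma_j$.
\end{lemma}

\begin{proof}
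Let $\mathcal S=\{(v,v_0)\in\Z^r\times\Z:|v|\le H,\ |v_0|\le rH\}$ and $\ell(v,v_0)=\lambda\cdot v-v_0$. Start from $V_0=\{0\}$. For $j=1,\dots,r+1$, let $z_j$ minimize $|\ell|$ on $\mathcal S\setminus V_{j-1}$, and put $V_j=\operatorname{span}(z_1,\dots,z_j)$ and $\epsilon_j=|\ell(z_j)|$. The $\epsilon_j$ are nondecreasing. They are at most one, because some coordinate unit vector lies outside $V_{j-1}$. Let $\Gamma_j$ be the projection of $V_j\cap\Z^{r+1}$ to the first $r$ coordinates.

Let $v\in\Gamma_j\setminus\Gamma_{j-1}$ with $|v|\le H$. If $v_0$ is an integer nearest to $\lambda\cdot v$, then $(v,v_0)\in\mathcal S\setminus V_{j-1}$. Hence $\langle\lambda\cdot v\rangle\ge\epsilon_j$.

For the upper bound, write $(v,v_0')=\sum_{i\le j}\alpha_iz_i$ for some integer $v_0'$. If $(0,1)\in V_j$, we may take $v_0'=0$. Otherwise the projections of $z_1,\dots,z_j$ are linearly independent, so $v$ alone determines the $\alpha_i$. In both cases the $\alpha_i$ solve a nonsingular $j\times j$ integer system whose entries and right side are bounded by $rH$. Cramer's rule gives $|\alpha_i|\le j!(rH)^j$. Therefore $\langle\lambda\cdot v\rangle\le|\ell(v,v_0')|\le H^C\epsilon_j$.
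\end{proof}

\begin{lemma}[Placement of zeros]\label{lem:zeros}
There is an integer $C_0$ such that the following holds. For any subgroups $\{0\}=\Gamma_0\subseteq\dots\subseteq\Gamma_{r+1}=\Z^r$ and any integer $\tau\ge2$, there is a nonnegative integer-valued measure $\mu$ on $\Z^r$ such that, with $w_j=\mu(\Gamma_j)$ and $R_j=\tau w_j$:
\begin{enumerate}
\item[(a)] $w_0=1$, and $\mu$ is supported in $B(R_{r+1})$;
\item[(b)] $\mu(\Gamma_j+l)\ge w_j$ for every $j$ and every $l\in\Z^r$ with $|l|\le R_j$;
\item[(c)] the total mass satisfies $w_{r+1}\le C_0\tau^{2^r-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with a unit mass at the origin. For $j=0,\dots,r$ in turn, let $w_j$ be the current mass of $\Gamma_j$, and let $R_j=\tau w_j$. Choose a set $T_j\subset\Z^r\cap B(R_j)$ consisting of one point from each coset of $\Gamma_j$, other than $\Gamma_j$ itself, that meets $B(R_j)$. Add mass $w_j$ at each point of $T_j$. This step and all later ones add no mass to $\Gamma_j$, so the final measure has $\mu(\Gamma_j)=w_j$. The $w_j$ are nondecreasing, and (a) and (b) hold.

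To prove (c), we use three counting facts. Let $G\subseteq\Z^r$ be a subgroup, let $R'\ge R\ge1$, and let $G\cap B(R)$ span a space $W$ of dimension $p$. Then
\begin{align}
\#(G\cap B(2R))&\le4^r\,\#(G\cap B(R)),\label{eq:count1}\\
\#(G\cap B(R))&\le(3R)^p,\label{eq:count2}\\
\#(G\cap B(R'))&\ge c\,(R'/R)^p\,\#(G\cap B(R)).\label{eq:count3}
\end{align}
For \eqref{eq:count1}, cover $B(2R)$ by $4^r$ cubes of side $R$ and take differences within each cube. For \eqref{eq:count2}, project $W$ injectively onto $p$ coordinates. For \eqref{eq:count3}, we may assume $R'\ge2(r+1)R$. The set $W\cap B(R'/2)$ contains at least $c(R'/R)^p$ points whose pairwise distances, in the maximum norm, exceed $2(r+1)R$. Each lies within $rR$ of a point of $G$, by rounding its coefficients in a basis taken from $G\cap B(R)$. The translates of $G\cap B(R)$ by these points of $G$ are disjoint and lie in $G\cap B(R')$.

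Put $g_j=w_j/\#(\Gamma_j\cap B(R_j))$. We show by induction on $i\le r+1$ that there is an integer $0\le d_i\le\dim\operatorname{span}(\Gamma_i\cap B(R_i))$ with
\begin{equation}\label{eq:invariant}
\max\{w_i,\ g_iR_i^{d_i}\}\le C\tau^{2^{d_i}-1}.
\end{equation}
For $i=0$, take $d_0=0$. Now let $j<i$. The translates of $\Gamma_j\cap B(R_j)$ by the points of $(T_j\cap\Gamma_i)\cup\{0\}$ are disjoint subsets of $\Gamma_i\cap B(2R_j)$. Hence
\[
w_i=1+\sum_{j<i}w_j\,\#(T_j\cap\Gamma_i)\le\sum_{j<i}g_j\,\#(\Gamma_i\cap B(2R_j)).
\]
By \eqref{eq:count1}, some $j<i$ satisfies $w_i\le Cg_j\,\#(\Gamma_i\cap B(R_j))$. Let $d_i=\dim\operatorname{span}(\Gamma_i\cap B(R_j))$. This choice is admissible because $R_j\le R_i$, and it satisfies $d_i\ge d_j$. By \eqref{eq:count2} and \eqref{eq:count3}, both $w_i$ and $g_iR_i^{d_i}$ are at most $Cg_jR_j^{d_i}$. The induction hypothesis gives $R_j=\tau w_j\le C\tau^{2^{d_j}}$, so
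\[
g_jR_j^{d_i}=g_jR_j^{d_j}\,R_j^{d_i-d_j}\le C\tau^{2^{d_j}(1+d_i-d_j)-1}\le C\tau^{2^{d_i}-1}.
\]
The last step uses $1+x\le2^x$ for integers $x\ge0$. This proves \eqref{eq:invariant}. Since $d_{r+1}\le r$, (c) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\emph{Step 1: construction.} Apply Lemma~\ref{lem:scales} with $H=2C_0\tau^{2^r}$, and apply Lemma~\ref{lem:zeros} to the resulting subgroups. Let $D=w_{r+1}$ be the total mass of $\mu$. Then $2R_{r+1}\le H$. If $C_1$ is large, we also have $D\le m$ and $m\ge r+1$. For $a\ge0$ and $l\in\Z^r$, define
\[
\Psi_l(a)=\prod_v\max\{a,\langle\lambda\cdot(v+l)\rangle\}^{\mu(v)},
\]
where products run over the support of $\mu$. Each $\Psi_l$ is nondecreasing, and $\Psi_0(\delta)\ge\delta^D$. With $\chi(z)=\sinh(z)/z$, put
\[
\psi(y)=\frac1{\Psi_0(\delta)}\prod_v\bigl(e^y-e^{2\pi\ii\lambda\cdot v}\bigr)^{\mu(v)},
\qquad
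\phi(t)=\prod_{\nu=1}^r\Bigl\{\chi(t_\nu)^m\prod_{j=0}^{r+1}\chi(t_\nu/R_j)^{mR_j}\Bigr\},
\]
and define
\begin{equation}\label{eq:F}
F_\lambda(t,u)=\sum_{l\in\Z^r}\phi(t+2\pi\ii l)\,\psi(u-\lambda\cdot t-2\pi\ii\lambda\cdot l).
\end{equation}

\emph{Step 2: degree and coefficient norm.} For real $x$ and $x'$, we have $|\sinh(x+\ii x')|^2=\sinh^2x+\sin^2x'$. It follows that
\begin{equation}\label{eq:chi}
|\chi(x+\ii x')|\le\min\{\chi(x),\ \cosh(x)/|x'|\},\qquad1\le\chi(x)\le e^{|x|}.
\end{equation}
Consequently, for complex arguments,
\[
|\phi(t)|\le e^{(r+3)m\|\operatorname{Re}t\|_1}\prod_\nu\min\{1,|\operatorname{Im}t_\nu|^{-m}\},
\qquad
|\psi(y)|\le(2/\delta)^De^{m|\operatorname{Re}y|}.
\]
The series \eqref{eq:F} therefore converges locally uniformly. Its sum is entire, is $2\pi\ii$-periodic in each variable, and is bounded by $C(2/\delta)^D\exp\{(r+4)m\|\operatorname{Re}(t,u)\|_1\}$. Expand it as a Laurent series in $e^{t_1},\dots,e^{t_r},e^u$. Cauchy's estimates show that the coefficients vanish for $|s|>(r+4)m$ and are otherwise at most $C(2/\delta)^D$. Since $D\log(2/\delta)\le Cm\tau^{2^r}$, the degree and coefficient norm are as claimed.

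\emph{Step 3: growth of $\psi$ along the translates.} Let $R(l)$ be the largest $R_j$ that is smaller than $|l|$, with $R(l)=0$ if there is none. We claim that
\begin{equation}\label{eq:Psi}
\Psi_l(a)\le H^{CD}\,4^{mR(l)}\,\Psi_0(a)\qquad\text{for }a\ge\delta.
\end{equation}
If $|l|>R_{r+1}$, each of the $D$ factors changes by a ratio of at most $1/\delta$, and $\delta^{-D}=4^{mR(l)}$.

If $|l|\le R_{r+1}$, Lemma~\ref{lem:scales} applies to all the points $v$ and $v+l$. At the cost of a factor $H^{CD}$, we may replace $\langle\lambda\cdot v\rangle$ by $\epsilon(v)$ throughout. With $a_j=\max\{a,\epsilon_j\}$,
\[
\prod_v\max\{a,\epsilon(v+l)\}^{\mu(v)}=a_{r+1}^D\prod_{j=0}^r(a_j/a_{j+1})^{\mu(\Gamma_j-l)}.
\]
The ratio of this product to its value at $l=0$ is $\prod_j(a_{j+1}/a_j)^{w_j-\mu(\Gamma_j-l)}$. If $|l|\le R_j$, the $j$th exponent is nonpositive by Lemma~\ref{lem:zeros}(b). Otherwise it is at most $w_j\le R(l)/\tau$. The ratio is thus at most $(a_{r+1}/a_0)^{R(l)/\tau}\le\delta^{-R(l)/\tau}=4^{mR(l)}$. This proves \eqref{eq:Psi}.

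\emph{Step 4: the term $l=0$ dominates.} Let $(t,u)\in[-1,1]^{r+1}$, so that $|y|\le r+1$. For real $x$, we have $|e^y-e^{2\pi\ii x}|^2=(e^y-1)^2+4e^y\sin^2(\pi x)$. Hence there is a constant $C_3\ge1$ with
\begin{equation}\label{eq:psi}
C_3^{-D}\,\Psi_l(|y|)\le\Psi_0(\delta)\,|\psi(y-2\pi\ii\lambda\cdot l)|\le C_3^D\,\Psi_l(|y|).
\end{equation}
For $l\ne0$, choose $\nu$ with $|l_\nu|=|l|$. Since $\cosh1\le\pi/2$, \eqref{eq:chi} gives $|\chi(t_\nu+2\pi\ii l_\nu)|\le1/(4|l|)$. It also gives $|\chi((t_\nu+2\pi\ii l_\nu)/R_j)|\le1/4$ whenever $R_j<|l|$. Bounding every other factor of $\phi$ by its value at $t$, we obtain
\[
|\phi(t+2\pi\ii l)|\le(4|l|)^{-m}\,4^{-mR(l)}\,\phi(t).
\]
Let $a=\max\{|y|,\delta\}$. By \eqref{eq:Psi} and \eqref{eq:psi}, the terms $l\neq0$ in \eqref{eq:F} have total modulus at most
\[
C_3^DH^{CD}\sum_{l\ne0}(4|l|)^{-m}\cdot\phi(t)\frac{\Psi_0(a)}{\Psi_0(\delta)}
\le\frac12\,C_3^{-D}\,\phi(t)\frac{\Psi_0(a)}{\Psi_0(\delta)}.
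\]
The inequality holds for large $C_1$, because the sum is at most $C4^{-m}$ and $D\log H\le Cm/C_1$.

If $y=0$, the term $l=0$ vanishes because $\mu(0)=1$, and so $|F_\lambda|\le\phi(t)\le e^{Cm}$. If $|y|\ge\delta$, then \eqref{eq:psi} and $\phi(t)\ge1$ give
\[
|F_\lambda(t,u)|\ge\frac12C_3^{-D}\frac{\Psi_0(|y|)}{\Psi_0(\delta)}\ge\frac12C_3^{-D}\frac{|y|}{\delta}.
\]
In the last step, the factor $v=0$ contributes $|y|/\delta$ and every other factor contributes at least one. Since $D\le m$, the proof is complete.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:pf-lower}

We use Bernstein's classical growth inequality. If $p$ is a complex polynomial of degree at most $L$, and $I$ is a real interval with midpoint $z_0$ and length $|I|$, then
\begin{equation}\label{eq:bernstein}
|p(z)|\le(1+4|z-z_0|/|I|)^L\max_I|p|\qquad\text{for all }z\in\mathbb C.
\end{equation}
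The case $h=1$ of the next lemma is a variant of known lower bounds for polynomials on the curve $(e^t,t)$ \citep{tijdeman1971,coman2003}. The interpolation argument is of a kind standard in transcendence theory. We need to track how the bound improves when $h$ transverse derivatives are included.

\begin{lemma}[Transverse derivatives]\label{lem:mult}
There is a constant $C_4$ such that the following holds. Let $I\subset[-1,1]$ be a closed interval of length $1/(2r)$, and let $m,b,h,q$ be positive integers with $hq=2b$. Let $G(t,x)=\sum_{s=0}^me^{st}g_s(x)$ with entire functions $g_s$, and put
\[
N(a)=\max\{|G(t,x)|:t\in I,\ x\in\mathbb C,\ |x|\le a\}.
\]
Suppose that $N(1)=1$ and that $N(a)\le a^b$ for $1\le a\le C_4q^2$. Then the functions $f_j(t)=(\partial_x^jG)(t,t)/j!$ satisfy
\[
\theta:=\max_{0\le j<h}\ \max_{t\in I}|f_j(t)|\ge\exp\{-C(m+b)\,q\log(eq)\}.
\]
\end{lemma}

\begin{proof}
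We first show that some $f_j$ is not small on the disc $|t|\le8q$. Choose $t_0\in I$ and $|x_0|\le1$ with $|G(t_0,x_0)|=1$. Put $g(x)=G(t_0,x)$ and $x_l=t_0+2\pi\ii l$ for $l=1,\dots,q$, so that $|x_l|\le8q$. Since $G$ is $2\pi\ii$-periodic in its first argument, $g^{(j)}(x_l)/j!=f_j(x_l)$. Let $\omega(x)=\prod_l(x-x_l)^h$ and $a=(36q)^2$. The residue theorem gives
\[
\frac{g(x_0)}{\omega(x_0)}=\frac1{2\pi\ii}\oint_{|x|=a}\frac{g(x)\,dx}{\omega(x)(x-x_0)}
-\sum_{l=1}^q\frac1{2\pi\ii}\oint_{|x-x_l|=1}\frac{\sum_{j<h}f_j(x_l)(x-x_l)^j}{\omega(x)(x-x_0)}\,dx.
\]
We have $|\omega(x_0)|\le(9q)^{2b}$. On the large circle, $|g|\le a^b$, $|\omega|\ge(a/2)^{2b}$ and $|x-x_0|\ge a/2$. On the small circles, $|\omega|\ge1$ and $|x-x_0|\ge1$. Hence
\[
1\le2\cdot4^{-b}+2b(9q)^{2b}\max_{j,l}|f_j(x_l)|,
\]
and therefore
\begin{equation}\label{eq:notsmall}
\max_{j<h}\ \max_{|t|\le8q}|f_j(t)|\ge e^{-Cbq}.
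\end{equation}

We next bound the same quantity in terms of $\theta$. Applying \eqref{eq:bernstein} in the variable $e^t$ gives $|G(t,x)|\le C^me^{m|t|}N(|x|)$ for all complex $t$ and $x$. Let $\Lambda=73rq$. Cauchy's estimate on circles of radius one shows that $|f_j|\le E:=e^{C(m+b)q}$ on $|t|\le2\Lambda$, provided $C_4$ is large.

Let $p$ be the Taylor polynomial of $f_j$ at zero of degree $L-1$. Then $|f_j(t)-p(t)|\le2E\{|t|/(2\Lambda)\}^L$ for $|t|\le\Lambda$. In particular, $\max_I|p|\le\theta+2E(2\Lambda)^{-L}$. By \eqref{eq:bernstein}, $|p(t)|\le\Lambda^L\max_I|p|$ for $|t|\le8q$. On that disc we conclude that
\[
|f_j(t)|\le\Lambda^L\theta+4E\,2^{-L}.
\]
Take $L$ to be a sufficiently large integer multiple of $(m+b)q$. The last term is then at most half the right side of \eqref{eq:notsmall}. Thus $\theta\ge\frac12e^{-Cbq}\Lambda^{-L}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
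We tilt the hyperplane $u=0$ in one coordinate at a time. Each tilt reduces the order of growth of $F$ transverse to the hyperplane from about $h$ to about $\sqrt{h/\tau}$.

Assume $F\not\equiv0$. For $j=0,\dots,r$, put $\lambda_j=\epsilon^{2j}$ and $h_j=\tau^{2^{r-j}-1}$. Then $h_{j-1}=\tau h_j^2$ and $h_r=1$. Define
\[
M_j(a)=\max\Bigl\{\Bigl|F\Bigl(t,\sum_{i=1}^j\lambda_it_i+y\Bigr)\Bigr|:t\in J,\ y\in\mathbb C,\ |y|\le a\Bigr\}.
\]
Thus $M_0(1)=M$, and $M_j(a)>0$ for $a>0$. By Hadamard's three-circles theorem, $\log M_j(a)$ is a convex function of $\log a$. Consider the statement
\begin{equation}\label{eq:doubling}
M_j(\lambda_j)\le\epsilon^{-2h_j}M_j(\epsilon\lambda_j).
\end{equation}

\emph{The case $j=0$.} For fixed $t$, $F$ is a polynomial of degree at most $m$ in $w=e^u-1$. The image of $|u|\le\epsilon$ contains $|w|\le\epsilon/2$, and the image of $|u|\le1$ lies in $|w|\le2$. Hence $M_0(1)\le(4/\epsilon)^mM_0(\epsilon)$, and \eqref{eq:doubling} holds for $j=0$ whenever $h_0\ge m$.

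If \eqref{eq:doubling} fails for $j=0$, then $h_0<m$ and $M_0(\epsilon)<\epsilon^{2h_0}M$. Both $|\lambda\cdot t|$ and $|\lambda\cdot t+y|$ are at most $\epsilon$, so the proposition follows at once. We may therefore assume \eqref{eq:doubling} for $j=0$.

\emph{From $j-1$ to $j$.} Let $b=2h_{j-1}$ and $M_*=M_{j-1}(\lambda_j)$. Since $\lambda_j/\epsilon=\epsilon\lambda_{j-1}$, convexity and \eqref{eq:doubling} for $j-1$ give
\begin{equation}\label{eq:growth}
M_{j-1}(a\lambda_j)\le a^bM_*\qquad\text{for }1\le a\le1/\epsilon.
\end{equation}
Let $t^*\in J$ be a point at which the maximum defining $M_*$ is attained. Write $t^*[z]$ for $t^*$ with its $j$th coordinate replaced by $z$, and set
\[
G(z,x)=\frac1{M_*}F\Bigl(t^*[z],\ \sum_{i=1}^{j-1}\lambda_it_i^*+\lambda_jx\Bigr).
\]
Apply Lemma~\ref{lem:mult} with $I$ the $j$th side of $J$, $h=h_j$ and $q=4\tau h_j$, so that $hq=2b$. We have $N(1)=1$ by the choice of $t^*$. The growth hypothesis follows from \eqref{eq:growth}, because $C_4q^2\le1/\epsilon$ for large $C_2$. Since $b\le Cm$, the lemma gives
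\[
\theta\ge\exp(-Cm\tau h_j\log\tau)\ge\epsilon^{h_j/2}
\]
for large $C_2$. Cauchy's estimate for $y\mapsto G(z,z+y)$ now yields
\[
M_j(\eta\lambda_j)\ge\eta^{h_j-1}\epsilon^{h_j/2}M_*\qquad\text{for }0<\eta\le1.
\]
On the other hand, \eqref{eq:growth} gives $M_j(\lambda_j)\le M_{j-1}(2\lambda_j)\le2^bM_*\le\epsilon^{-1/2}M_*$. Combining the two bounds,
\begin{equation}\label{eq:step}
M_j(\lambda_j)\le\epsilon^{-h_j}\eta^{1-h_j}M_j(\eta\lambda_j).
\end{equation}
Taking $\eta=\epsilon$ proves \eqref{eq:doubling} for $j$.

\emph{Conclusion.} For $j=r$ we have $h_r=1$, so letting $\eta\to0$ in \eqref{eq:step} gives $M_r(\lambda_r)\le\epsilon^{-1}M_r(0)$. By the Schwarz lemma, for $t\in J$ and $|y|\le\delta$,
\[
|F(t,\lambda\cdot t+y)-F(t,\lambda\cdot t)|\le\frac{2\delta}{\lambda_r}M_r(\lambda_r)\le2\epsilon M_r(0)\le M_r(0).
\]
Since $M_r(0)=\max_{t'\in J}|F(t',\lambda\cdot t')|$, this completes the proof.
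\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of the lower bound]
Fix a common majority law $\mathcal P_0$, with normalizing function $Z$. The majority samples then carry no information about $U$ and can be treated as independent randomness. Write $m=n_1$.

\emph{Step 1: two families of tasks.} For $\lambda$ and $\delta$ chosen below, define vectors in $\R^d$ by
\[
\beta(t)=(t,\ \lambda\cdot t,\ 0,\dots,0),\qquad
\beta'(t)=(t,\ \lambda\cdot t+\delta t_1,\ 0,\dots,0),\qquad t\in\R^r.
\]
Let $U$ and $U'$ be the ranges of these two maps. Divide the tasks into $r$ groups, each of size at least $K/(2r)$. Tasks in group $j\ge2$ use $t=e_j/2$, where the two maps agree. Tasks in group $1$ use points $t\in J$.

Every unit vector $v\in\R^r$ has a coordinate with $|v_j|\ge r^{-1/2}$, and then $|v\cdot t|\ge1/(4\sqrt r)$ throughout group $j$. The leading $r\times r$ block of $S$ therefore has smallest eigenvalue at least $1/(32r^2)$. By interlacing, the eigenvalue condition of Assumption~\ref{as:diverse} holds. For both choices below, all coefficients used have norm at most one, and $\dist(U,U')\ge\delta/2$.

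Suppose that two priors on such configurations, one for $U$ and one for $U'$, give data laws at total variation distance at most $1/2$. By Le Cam's two-point argument, every estimator then has worst-case error at least $\dist(U,U')/4\ge\delta/8$.

\emph{Step 2: the parametric term.} Take $\lambda=0$ and $\delta=(Km)^{-1/2}$, and use $t=e_1/2$ in group $1$. A binary coordinate has variance at most $1/4$, so each minority observation contributes Kullback--Leibler divergence at most $\delta^2/32$. Pinsker's inequality and Step~1 give $\mathcal R\ge(Km)^{-1/2}/8$.

\emph{Step 3: the exponential term.} We obtain the priors by duality, as is usual in moment-matching lower bounds \citep{wu2016}. Let $\tau=\lceil\rho\rceil+1\le3\rho$. By \eqref{eq:rho}, $h_0=\tau^{2^r-1}\le3^{2^r}m$, and
\begin{equation}\label{eq:either}
h_0\ge m\qquad\text{or}\qquad m\tau^{2^r}\ge\log K.
\end{equation}
Take $\epsilon$, $\lambda$ and $\delta$ from Proposition~\ref{prop:lower}. Consider the laws of one task's minority sample under $\beta(t)$, $t\in J$, and those under $\beta'(t)$, $t\in J$. Their convex hulls are compact subsets of a finite-dimensional simplex. By the minimax theorem, the least total variation distance between the two hulls is
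\[
\Delta=\max_{0\le T\le1}\Bigl\{\min_{t\in J}\E_{\beta'(t)}T-\max_{t\in J}\E_{\beta(t)}T\Bigr\},
\]
where $T$ ranges over functions of the $m$ observations.

Fix a maximizing $T$, and let $T_*=\max_{t\in J}\E_{\beta(t)}T$. For $\beta=(t,u,0,\dots,0)$, define
\[
F(t,u)=Z(\beta)^m(\E_\beta T-T_*)=\sum_{x_1,\dots,x_m}\{T(x_1,\dots,x_m)-T_*\}\prod_{i=1}^m\mathcal P_0(x_i)e^{\beta\cdot x_i}.
\]
Proposition~\ref{prop:lower} applies to $F$, with $M\le e^{(r+1)m}$. On $J$ we have $F(t,\lambda\cdot t)\le0$. At a minimizer $t^*$ of this function, therefore, $F(t^*,\lambda\cdot t^*)=-\max_{t\in J}|F(t,\lambda\cdot t)|$. The proposition gives
\[
F(t^*,\lambda\cdot t^*+\delta t_1^*)\le2\epsilon^{2h_0}e^{(r+1)m}\,\mathbf 1\{h_0<m\}.
\]
Since $Z(\beta'(t^*))\ge e^{-(r+1)}$, we obtain for large $C_2$ that
\[
\Delta\le2\epsilon^{2h_0}e^{2(r+1)m}\,\mathbf 1\{h_0<m\}\le\tfrac12\exp(-m\tau^{2^r})\,\mathbf 1\{h_0<m\}\le\frac1{2K}.
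\]
The last inequality is \eqref{eq:either}.

Draw the points $t$ of group $1$ independently from the two mixing distributions that attain $\Delta$. The resulting data laws are at total variation distance at most $K\Delta\le1/2$. Step~1 gives
\[
\mathcal R\ge\epsilon^{2r+2}/8\ge\exp\{-Cn_1\rho\log(e\rho)\}.
\]
Averaging this bound with that of Step~2 and adjusting constants proves the lower bound.
\end{proof}

\begin{proof}[Proof of the upper bound]
\emph{Step 1: the estimator $\widetilde U$.} We may assume $n_1\ge2$, since $\mathcal R\le1$. Let $N\sim\operatorname{Bin}(n,p)$ with $n=\lfloor n_1/2\rfloor$. From $\mathcal H(N)=\int_0^1\{1-(1-z)^N\}z^{-1}dz$ we get
\[
\E\,\mathcal H(N)=\int_0^p\frac{1-(1-z)^n}{z}\,dz=\mathcal H(n)+\log p+\int_p^1\frac{(1-z)^n}{z}\,dz.
\]
The last integral is at most $e^{-np}/p$. Let $N'$ be an independent copy of $N$. Outside an event of probability at most $2e^{-np/8}$, both counts are at least $np/2$, and then $|\mathcal H(N)-\mathcal H(N')|\le2|N-N'|/(np)$. Hence
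\[
\operatorname{Var}\mathcal H(N)\le8/(np)+2\mathcal H(n)^2e^{-np/8}.
\]
All cell probabilities in both classes are at least $p_*e^{-2\sqrt d}$. The estimator \eqref{eq:harmonic} therefore has bias at most $Ce^{-cn_1}$ and variance at most $C/n_1$. Independence of the two copies and of the tasks gives $\E\|\widetilde S-S\|_F\le C(Kn_1)^{-1/2}+Ce^{-cn_1}$. The matrix $S$ has rank $r$ and eigengap at least $\kappa$, so the Davis--Kahan theorem \citep[Theorem~2]{yu2015} gives $\dist(\widetilde U,U)\le2\|\widetilde S-S\|_F/\kappa$. Thus
\begin{equation}\label{eq:spectral}
\mathcal R\le C(Kn_1)^{-1/2}+Ce^{-cn_1}.
\end{equation}

\emph{Step 2: Algorithm~\ref{alg}.} Suppose that $m$ and $\tau$ satisfy the condition of Proposition~\ref{prop:upper}, and let $\delta=4^{-m\tau}$. In task $k$, a pair equals $(0,e_j)$ with probability $p_{kj}=\mathcal P_{k0}(0)\mathcal P_{k0}(e_j)/Z_k(\beta_k)\ge c$. It equals $(e_j,0)$ with probability $p_{kj}e^{\beta_{kj}}$. Hence
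\[
\E A_{k,s}=W_ke^{s\cdot\beta_k},\qquad W_k=\prod_{j=1}^dp_{kj}^{2L}e^{L\beta_{kj}}\in[e^{-Cm},1].
\]
It follows that $\widehat Q(V)$ has mean $\overline Q(V)=K^{-1}\sum_kW_kQ_V(\beta_k)$.

Let $\xi=\exp(Cm\tau^{2^r})\max_s|K^{-1}\sum_k(A_{k,s}-\E A_{k,s})|$. The coefficient bound of Proposition~\ref{prop:upper} gives $\sup_V|\widehat Q(V)-\overline Q(V)|\le\xi$. There are $(2L+1)^d$ indices $s$, so $\E\xi\le\exp(Cm\tau^{2^r})K^{-1/2}$.

For $\|\beta\|_2\le1$, Proposition~\ref{prop:upper} also gives $Q_V(\beta)\le e^{Cm}$ when $\beta\in V$, and in general
\[
\dist(\beta,V)^2\le\sum_{j\notin I}(\beta_j-\lambda^{(j)}\cdot\beta_I)^2\le\delta^2\{d+e^{Cm}Q_V(\beta)\}.
\]
Therefore $\overline Q(\widehat U)\le\overline Q(U)+2\xi+1\le e^{Cm}+2\xi+1$. Using $S\succeq\kappa\Pi_U$ and $W_k\ge e^{-Cm}$,
\[
\kappa\,\dist(\widehat U,U)^2\le\frac1K\sum_{k=1}^K\dist(\beta_k,\widehat U)^2\le\delta^2e^{Cm}(1+\xi).
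\]
Consequently there is a constant $\tau_0\ge2$ such that
\begin{equation}\label{eq:algbound}
\E\,\dist(\widehat U,U)\le2^{-m\tau}\qquad\text{whenever }\tau\ge\tau_0\text{ and }\E\xi\le1.
\end{equation}

\emph{Step 3: the choice of $\tau$.} Let $\tau=\lfloor c_*\rho/\log(e\rho)\rfloor$ for a small constant $c_*$. If $\tau<\tau_0$, then $\rho/\log(e\rho)$ is bounded, and \eqref{eq:spectral} proves the upper bound.

Otherwise $\rho\ge2/c_*>1$. By \eqref{eq:rho}, $n_1\ge\rho^{2^r-1}$ and $\log K\ge n_1\rho^{2^r}$. For small $c_*$, the first inequality gives $m\ge n_1/\{8d(r+4)\}$, and then
\[
C_1\tau^{2^r-1}\log\tau\le C_1c_*n_1\le m,\qquad
Cm\tau^{2^r}\le Cc_*\log K\le\tfrac12\log K.
\]
So Proposition~\ref{prop:upper} applies and $\E\xi\le1$. Now \eqref{eq:algbound} gives $\mathcal R\le\exp\{-cn_1\rho/\log(e\rho)\}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:risk}}

\begin{proof}
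For a new task with unit coefficient $\beta$, the minimizer is $f^*(x)=\sigma(\beta\cdot x-\log Z(\beta))$, whose logit is bounded by $2\sqrt d$. The excess risk $L^*(f)-L^*(f^*)$ is the mean, under $(\mathcal P_0+\mathcal P_1)/2$, of the Kullback--Leibler divergence between $\operatorname{Bernoulli}(f^*(X))$ and $\operatorname{Bernoulli}(f(X))$.

If $f\in\mathcal F_V$, the logits of $f$ and $f^*$ differ by an affine function whose slope has norm at least $\dist(\beta,V)$. At one of the points $0,e_1,\dots,e_d$, they therefore differ by at least $\dist(\beta,V)/(2\sqrt d)$. At that point $|f-f^*|\ge c\,\dist(\beta,V)$. Pinsker's inequality gives
\[
L^*(f)-L^*(f^*)\ge c\,\dist(\beta,V)^2.
\]
Choose $K$ tasks for which $\E\,\dist(\widehat U,U)\ge\mathcal R/2$, and let $b_1,\dots,b_r$ be an orthonormal basis of $U$. Since $\dist(\widehat U,U)^2\le\sum_j\dist(b_j,\widehat U)^2$, some $b_j$ satisfies $\E\,\dist(b_j,\widehat U)^2\ge\mathcal R^2/(4r)$. Take $\beta=b_j$ and apply Theorem~\ref{thm:main}.
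\end{proof}

\subsection{Proof of Proposition~\ref{prop:taskwise}}

\begin{proof}
Let $\beta_t=(1/2,t)$ for $t\in I=[-1/4,1/4]$. By \eqref{eq:tilt}, the entries of $\Omega(t)=Z(\beta_t)^{n_1}\Sigma(\beta_t)$ are polynomials of degree at most $n_1$ in $e^t$. Define
\[
G(t,x)=(-x,\ 1/2)\,\Omega(t)\,(1/2,\ x)^\top
=\Omega_{12}(t)\Bigl(\frac14-x^2\Bigr)-\{\Omega_{11}(t)-\Omega_{22}(t)\}\frac x2.
\]
If $G\equiv0$, then $\Sigma(\beta_t)$ is a multiple of the identity. A vector orthogonal to $\beta_t$ is then a leading eigenvector, and the claim holds.

Otherwise rescale $\Omega$ by a positive constant so that $N(1)=1$, in the notation of Lemma~\ref{lem:mult}. As $G$ is quadratic in $x$, we have $N(a)\le a^2$ for $a\ge1$. The lemma, with $m=n_1$, $b=2$, $h=1$ and $q=4$, gives a point $t\in I$ with $|G(t,t)|\ge e^{-Cn_1}$.

By Cauchy's estimate, $|\Omega_{12}(t)|\le1$ and $|\Omega_{11}(t)-\Omega_{22}(t)|\le2$. The gap $\gamma$ between the two eigenvalues of $\Omega(t)$ is thus at most $\sqrt8$. If $\vartheta$ is the angle between $\beta_t$ and a leading eigenvector, then
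\[
|G(t,t)|=\gamma\,\|\beta_t\|_2^2\,|\sin\vartheta\cos\vartheta|\le3|\sin\vartheta|.
\]
The distance between the two lines is $|\sin\vartheta|$, so it is at least $e^{-Cn_1}$.
\end{proof}

\end{document}
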